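# A Short Proof of the Bethe Hessian Criterion for Online Change-Point Detection in Network Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A change in the communities of a network sequence can be detected by counting the negative eigenvalues of an aggregated Bethe Hessian matrix. We give a short, self-contained proof of the theorem of Hwang, Xu, Chatterjee and Bhattacharyya behind this criterion. The proof consists of an identity between projections and a count of walks in which each step is classified only as new or old. It uses Markov's and Weyl's inequalities and no concentration theorem, and it gives exact eigenvalue counts with explicit constants. As printed, the theorem is false under one of its two alternative hypotheses, apparently because of a misprinted sign. We prove the other alternative unchanged, prove the corrected one, and determine where the printed one fails. One constant depends on the Bethe Hessian parameter, and we show that such a dependence is unavoidable.

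*AMS (2000) subject classification.* Primary 62H30; Secondary 60B20, 05C80.
*Keywords and phrases.* Change-point detection, Bethe Hessian, Multilayer stochastic block model, Trace method.

## 1 Introduction

Many networks are observed repeatedly on a fixed set of nodes, and one wants to know when their community structure changes. In the *offline* problem the whole sequence is given; see Bhattacharjee et al. (2018) and Wang et al. (2018). In the *online* problem a decision must be made as the layers arrive; see Yu et al. (2021). Hwang et al. (2022), henceforth HXCB, proposed online methods of two kinds. One compares estimated clusterings by their variation of information. The other monitors the number of negative eigenvalues of a Bethe Hessian.

The use of this number to count communities goes back to Saade et al. (2014). Le and Levina (2022) justified it for semi-dense networks, using a sharp norm bound of Benaych-Georges et al. (2020). Hwang et al. (2024) reached slowly growing degrees through concentration of regularized Laplacians. Stephan and Zhu (2025) and Dong and McKenzie (2026) treated bounded degrees through the non-backtracking spectrum. These works concern a single network, in regimes more delicate than the one considered here.

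*Our subject is Theorem 11 of HXCB, their main theorem on the Bethe Hessian method.* We do not treat their clustering-based methods. Our contributions are the following.

- (a) We prove the theorem from first principles. A single walk count controls the adjacency matrix and the degrees together, for logarithmic aggregated degree and with the required exponential error bound.
- (b) We obtain the exact number of negative eigenvalues, and from it a bound on false alarms and detection delay.
- (c) We show by examples that the printed statement needs the repairs we make.

Section 2 gives the model and the background. Section 3 describes the method and the published claim, and Section 4 states our results. Section 5 contains the examples. The whole proof is in Appendix A, and the examples are checked in Appendix B.

## 2 Background and Preliminaries

*2.1. Notations.* We write $\mathbf 1_n$ for the all-ones vector, $\mathbf I$ for an identity matrix and $\|\cdot\|$ for the operator norm. Weyl's inequality says that adding a symmetric matrix $\mathbf Y$ to a symmetric matrix moves each ordered eigenvalue by at most $\|\mathbf Y\|$.

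*2.2. Data Generative Model.* Let $\mathbf A^{(1)},\dots,\mathbf A^{(T)}$ be adjacency matrices of undirected graphs without loops on $[N]=\{1,\dots,N\}$. Fix $K\ge2$, $0\le b<a\le N$ and
$$\mathbf B=\frac{a-b}{N}\mathbf I+\frac bN\mathbf 1_K\mathbf 1_K^\top .$$
Let $\mathbf Z,\tilde{\mathbf Z}\in\{0,1\}^{N\times K}$ be membership matrices, with one 1 in each row. Edges are independent within and across layers. The pair $\{i,j\}$ is an edge with probability $(\mathbf Z\mathbf B\mathbf Z^\top)_{ij}$ in each of the first $t$ layers, and with probability $(\tilde{\mathbf Z}\mathbf B\tilde{\mathbf Z}^\top)_{ij}$ in each of the other $T-t$. We compare two cases:

- (i) there is no change-point, so that all $T$ layers follow $\mathbf Z$;
- (ii) there is a change-point after $t$ layers.

Formulas for case (i) are obtained by putting $t=T$. Set
$$\mu=\frac{a-b}{K},\qquad d=\mu+b=\frac{a+(K-1)b}{K},\qquad \epsilon=\frac{Ta}{N},$$
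$$\mu_-=\min\{t,T-t\}\,\mu,\qquad \mu_+=\max\{t,T-t\}\,\mu .$$

*2.3. The Bethe Hessian Matrix.*

**Definition 1.** *Let $\mathbf A=\sum_{s=1}^T\mathbf A^{(s)}$ and $\mathbf D=\operatorname{Diag}(\mathbf A\mathbf 1_N)$. For deterministic $r\ne0$, put*
$$\mathbf H_r=(r^2-1)\mathbf I+\mathbf D-r\mathbf A ,$$
*and let $\hat K_r$ be the number of negative eigenvalues of $\mathbf H_r$.*

This is the matrix used in Algorithm 5 of HXCB. Their Definition 7 multiplies the first term by $T$; Remark 2 covers that version.

*2.4. Background on Concentration.* The difficulty in the theorem is to bound $\|\mathbf H_r-\mathbb E\mathbf H_r\|$. The shortest route we know in the literature is to quote a matrix Bernstein inequality (Oliveira, 2009; Chung and Radcliffe, 2011; Tropp, 2012). This gives our Lemma 2 up to constants, so that inequality is not new. The work is then done by the matrix Laplace transform method, which rests on the Golden–Thompson inequality or Lieb's concavity theorem.

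The other standard route is the trace method of Wigner (1958), Füredi and Komlós (1981) and Vu (2007). The closest argument to ours is that of Lu and Peng (2013), and we use the same trace expansion and the same device of summing backwards along a walk. They seek the sharp constant, and so group walks by shape and invoke Vu's enumeration. For expected degree $m$, their estimate covers moments up to order $m^{1/4}$, whereas we need order $m$. Keeping only a coarse form of the Füredi–Komlós marking of steps removes the enumeration and reaches these moments. Allowing the walk to stand still takes care of $\mathbf D$.

HXCB prepare for their proof with an eigenvalue estimate and an explicit eigenbasis (their Lemmas 4 and 5); our Lemma 1 replaces both. The rest of their proof is in a supplement that we have not seen.

## 3 The Online Change-Point Detection Method

Given a stream of layers, compute $\hat K_r$ from the most recent $T$ of them at each time $n\ge T$. Let $\hat\tau$ be the first time at which the count falls below its initial value. This is the stopping rule of Algorithm 5 of HXCB. As in their theorem, we take $r$ as given rather than estimated.

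Define
$$\psi_\pm(r)=r+\Bigl(1\pm\frac14\Bigr)\frac{Td}{r}$$
and consider the following conditions.

- (a) $Td>C\log N$.
- (b1) $\psi_+(r)\le\mu_--\epsilon$.
- (b2) $\mu_+-\epsilon<\psi_+(r)\le T\mu-\epsilon$.
- (c) $\psi_-(r)>\epsilon$.

Theorem 11 of HXCB assumes (a), (c), and one of (b1) and (b2). It asserts that, for suitable $c,C>0$, the counts $\hat K_r^{\rm(i)}$ and $\hat K_r^{\rm(ii)}$ in the two cases differ with probability at least $1-cNe^{-2Td/C}$.

Two points need attention. First, the statement leaves open whether the constants may depend on $r$. They must be allowed to (Example 2). Second, the assertion is false under (b2), whatever the constants (Example 1). The natural correction is

- (b2′) $\mu_+-\epsilon<\psi_-(r)$ and $\psi_+(r)\le T\mu-\epsilon$.

## 4 Theoretical Results

*4.1. Assumptions.* We work in the setting of HXCB. Their condition (F) is the form of $\mathbf B$ above. Their condition (G) on community sizes, and the relation $\mathbf W=K^{-1}\mathbf 1_K\mathbf 1_K^\top$ in their Section 4.3.1, read
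$$\mathbf Z^\top\mathbf Z=\tilde{\mathbf Z}^\top\tilde{\mathbf Z}=\frac NK\mathbf I,\qquad \mathbf Z^\top\tilde{\mathbf Z}=\frac N{K^2}\mathbf 1_K\mathbf 1_K^\top . \tag{4.1}$$
The results are non-asymptotic, and $K$ need not be bounded.

*4.2. Preliminary Results.* Put
$$\mathbf P=t\,\mathbf Z\mathbf B\mathbf Z^\top+(T-t)\,\tilde{\mathbf Z}\mathbf B\tilde{\mathbf Z}^\top,\qquad 
\zeta=r+\epsilon+\frac{Td-1-\epsilon}{r},\qquad 
\mathbf Y=\frac{\mathbf H_r-\mathbb E\mathbf H_r}{r}.$$
The first lemma describes the mean of $\mathbf H_r$ and the second its fluctuation.

**Lemma 1.** *We have $\mathbf H_r/r=\zeta\mathbf I-\mathbf P+\mathbf Y$. The eigenvalues of $\mathbf P$ are $Td$ once, $t\mu$ and $(T-t)\mu$ each $K-1$ times, and otherwise $0$.*

**Lemma 2.** *If $r\ge1$ and $0<\gamma\le Td$, then*
$$\mathbb P(\|\mathbf Y\|\ge\gamma)\le 3N\exp\Bigl(-\frac{\gamma^2}{44\,Td}\Bigr).$$

*4.3. Theoretical Properties of $\hat K_r$ and $\hat\tau$.* Together the lemmas show that $\hat K_r$ counts the eigenvalues of $\mathbf P$ above the threshold $\zeta$.

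**THEOREM 1.** *Let $r\ge1$ and $0<\gamma\le Td$. Suppose that $\zeta$ is at distance at least $\gamma$ from each of $0$, $t\mu$, $(T-t)\mu$ and $Td$. Then, with probability at least $1-3N\exp(-\gamma^2/(44Td))$,*
$$\hat K_r=\mathbb 1\{Td>\zeta\}+(K-1)\bigl(\mathbb 1\{t\mu>\zeta\}+\mathbb 1\{(T-t)\mu>\zeta\}\bigr).$$

The theorem of HXCB is the case in which $\gamma$ is a fixed multiple of $Td/r$.

**THEOREM 2** (Theorem 11 of HXCB, corrected)**.** *Let $c=6$ and $C=88r^2/\eta^2$, with $\eta$ as specified below, and assume* (a) *and* (c)*. For any joint distribution of the two cases, each of the following conclusions holds with probability at least $1-cNe^{-2Td/C}$.*

1. *Under* (b1)*, with $\eta=1/4$, we have $\hat K_r^{\rm(i)}=K$ and $\hat K_r^{\rm(ii)}=2K-1$.*
2. *Under* (b2′) *and $N>16$, with $\eta=1/40$, we have $\hat K_r^{\rm(i)}=K$ and $\hat K_r^{\rm(ii)}=1$.*
3. *Under* (b2) *as printed, with any $\eta\in(0,1/4]$ such that $|\zeta-\mu_\pm|\ge\eta Td/r$ for both signs, the two counts differ if and only if $\zeta\notin[\mu_-,\mu_+]$.*

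Parts 1 and 2 give the conclusion of HXCB with their degree condition and their error bound. Part 3 shows that the printed condition fails when the threshold separates the two community eigenvalues. This does not harm the online method, because a sliding window eventually straddles the change evenly.

**Corollary 1.** *Let $T$ be even, and let the stream follow $\mathbf Z$ before layer $\tau>T$ and $\tilde{\mathbf Z}$ from layer $\tau$ on. If $r\ge1$, $\gamma>0$ and $T\mu/2+\gamma\le\zeta\le T\mu-\gamma$, then*
$$\mathbb P\bigl(\tau\le\hat\tau<\tau+T/2\bigr)\ge1-3\tau N\exp\Bigl(-\frac{\gamma^2}{44\,Td}\Bigr).$$

REMARK 1. Theorem 1 has absolute constants and holds for all $r\ge1$. The factor $r^2$ in Theorem 2 arises only because the hypotheses guarantee a margin of order $Td/r$.

REMARK 2. Replacing $(r^2-1)\mathbf I$ by $T(r^2-1)\mathbf I$ leaves $\mathbf Y$ unchanged and adds $\sigma=(T-1)(r-1/r)$ to $\zeta$. For $r\ge1$, all our results therefore hold for that matrix, with the same proofs, once $\sigma$ is added to $\zeta$ and to $\psi_\pm(r)$. The shift cannot be omitted (Example 3).

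## 5 Examples

The examples are not used in the proofs. They show that each qualification above is needed. In all of them $N$ is fixed and $T\to\infty$ through values for which $t$ is an integer. For fixed $c$ and $C$, condition (a) then holds eventually and $cNe^{-2Td/C}\to0$.

In Examples 1–3, let $N\ge36$ be any multiple of 4, and take $K=2$, $a=18$, $b=6$ and $t=T/3$.

**Example 1** (the sign in (b2))**.** For $r=7/2$, conditions (b2) and (c) hold, but both counts equal 2 with probability tending to 1.

**Example 2** (dependence on $r$)**.** For $r=2T-\epsilon-11$, conditions (b1) and (c) hold, but both counts equal 2 with probability tending to $1/2$. Hence $c$ and $C$ cannot be chosen uniformly in $r$, even if they may depend on $N,K,a,b$.

**Example 3** (normalization)**.** For $r=12$, conditions (b1) and (c) hold. For the matrix with first term $T(r^2-1)\mathbf I$, both counts equal 0 with probability tending to 1.

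**Example 4** (very small networks)**.** Take $N=9$, $K=a=3$, $b=0$, $r=2$ and $t=7T/10$. Then (b2′) and (c) hold, but both counts equal 3 with probability tending to 1. So part 2 of Theorem 2 needs a lower bound on $N$.

## 6 Conclusion

The Bethe Hessian criterion compares three explicit eigenvalues with one threshold, and a coarse walk count is enough to make the comparison reliable. The walk count uses only independence of the edges and an upper bound on the expected aggregated degrees. It therefore applies equally to unbalanced and degree-corrected models, where what remains is to locate the spectrum of $\mathbb E\mathbf H_r$. It does not reach bounded aggregated degrees, and we have not analyzed a data-driven choice of $r$.

## Appendix A: Proofs

*A.1. Proof of Lemma 1.* Let
$$\boldsymbol\Pi_0=\frac1N\mathbf 1_N\mathbf 1_N^\top,\qquad 
\boldsymbol\Pi=\frac KN\mathbf Z\mathbf Z^\top-\boldsymbol\Pi_0,\qquad 
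\tilde{\boldsymbol\Pi}=\frac KN\tilde{\mathbf Z}\tilde{\mathbf Z}^\top-\boldsymbol\Pi_0 .$$
By (4.1), $\frac KN\mathbf Z\mathbf Z^\top$ and $\frac KN\tilde{\mathbf Z}\tilde{\mathbf Z}^\top$ are orthogonal projections of rank $K$ that fix $\mathbf 1_N$, and their product is $\boldsymbol\Pi_0$. So $\boldsymbol\Pi_0,\boldsymbol\Pi,\tilde{\boldsymbol\Pi}$ project onto mutually orthogonal spaces of dimensions $1,K-1,K-1$. The spectrum can now be read from
$$\mathbf P=Td\,\boldsymbol\Pi_0+t\mu\,\boldsymbol\Pi+(T-t)\mu\,\tilde{\boldsymbol\Pi}.$$
The diagonal entries of $\mathbf P$ equal $\epsilon$ and its row sums equal $Td$. Hence $\mathbb E\mathbf A=\mathbf P-\epsilon\mathbf I$ and $\mathbb E\mathbf D=(Td-\epsilon)\mathbf I$, which gives $\mathbb E\mathbf H_r/r=\zeta\mathbf I-\mathbf P$. ∎

*A.2. Proof of Lemma 2.* Put $m=Td$ and $k=\lfloor\gamma^2/(44m)\rfloor$, so that $k\le m$. If $k=0$ the claimed bound exceeds 1, so assume $k\ge1$.

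A *slot* $f=(s,\{i,j\})$ is a layer $s$ together with two distinct nodes, called its ends. Let $p_f=\mathbb EA^{(s)}_{ij}$ and $w_f=A^{(s)}_{ij}-p_f$. The $w_f$ are independent and centered, and $|\mathbb Ew_f^q|\le\mathbb Ew_f^2\le p_f$ for $q\ge2$. The sum of $p_f$ over the slots with a given end is at most $m$. We have
$$\mathbf Y=\sum_fw_f\mathbf M_f,$$
where $\mathbf M_f$ has entries $1/r$ at $(i,i)$ and $(j,j)$, entries $-1$ at $(i,j)$ and $(j,i)$, and zeros elsewhere. Therefore
$$\mathbb E\operatorname{Tr}\mathbf Y^{2k}=\sum\mathbb E[w_{f_1}\cdots w_{f_{2k}}]\prod_{l=1}^{2k}(\mathbf M_{f_l})_{v_{l-1}v_l}. \tag{A.1}$$
The sum is over *walks* $v_0,f_1,v_1,\dots,f_{2k},v_{2k}$ with $v_{2k}=v_0$. In a walk, $v_{l-1}$ and $v_l$ are ends of $f_l$, possibly the same end.

Call step $l$ *new* if $f_l$ has not occurred earlier, and *old* otherwise. Give a new step the weight $p_{f_l}$, an old step the weight 1, and a walk the product of the weights of its steps. A term of (A.1) vanishes unless each of its slots occurs at least twice. In that case the walk has at most $k$ new steps, and the absolute value of the term is at most the weight of the walk. So (A.1) is at most the total weight of all walks of length $2k$, closed or not, with at most $k$ new steps.

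Fix $v_0$ and the set $J\subseteq[2k]$ of new steps, where $|J|\le k$. There are at most $N4^k$ such choices. A step consists of choosing a slot at the current node and then one of its two ends. Whatever the earlier steps were,

- the choices for a new step have total weight at most $2m$;
- the choices for an old step have total weight at most $2k$, since at most $k$ slots have been used.

Summing over the steps from the last to the first gives at most $(2m)^{|J|}(2k)^{2k-|J|}$. This is at most $(4mk)^k$, because $|J|\le k\le m$. Thus $\mathbb E\operatorname{Tr}\mathbf Y^{2k}\le N(16mk)^k$. Since $\|\mathbf Y\|^{2k}\le\operatorname{Tr}\mathbf Y^{2k}$ and $16/44<1/e$, Markov's inequality yields
$$\mathbb P(\|\mathbf Y\|\ge\gamma)\le N\Bigl(\frac{16mk}{\gamma^2}\Bigr)^k\le Ne^{-k}\le3Ne^{-\gamma^2/(44m)}.\qquad∎$$

*A.3. Proof of Theorem 1.* For $r\ge1$,
$$\zeta=\frac{Td}{r}+\Bigl(r-\frac1r\Bigr)+\epsilon\Bigl(1-\frac1r\Bigr)\ge\frac{Td}r>0. \tag{A.2}$$
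By Lemma 1, the matrix $\zeta\mathbf I-\mathbf P$ has the stated number of negative eigenvalues, and none of its eigenvalues lies in $(-\gamma,\gamma)$. If $\|\mathbf Y\|<\gamma$, Weyl's inequality shows that adding $\mathbf Y$ changes no sign. Lemma 2 bounds the probability that $\|\mathbf Y\|\ge\gamma$. ∎

*A.4. Proof of Theorem 2.* Condition (c) gives $r>0$. Each of (b1), (b2) and (b2′) gives $\psi_+(r)+\epsilon\le T\mu\le Td$, which forces $r>1$. From the definitions,
$$\psi_+(r)+\epsilon-\zeta=\frac{Td/4+1+\epsilon}{r},\qquad 
\zeta-\psi_-(r)-\epsilon=\frac{Td/4-1-\epsilon}{r}. \tag{A.3}$$
Put $\gamma=\eta Td/r$. The error probability in Theorem 1 is then $3Ne^{-2Td/C}$. We apply that theorem once in each case, which accounts for $c=6$. By (A.2) and (A.3),
$$\gamma\le\zeta\qquad\text{and}\qquad\zeta+\gamma\le\psi_+(r)+\epsilon\le T\mu\le Td .$$
So the count in case (i) is $K$. If also $|\zeta-\mu_\pm|\ge\gamma$, the count in case (ii) is $2K-1$, $K$ or $1$, according as $\zeta$ lies below, inside or above $[\mu_-,\mu_+]$. This proves part 3.

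Under (b1) we have $\mu_-\ge\psi_+(r)+\epsilon\ge\zeta+\gamma$, which proves part 1.

For part 2, (4.1) shows that $K^2$ divides $N$. Hence $(N/K)^2\ge N>16$, and $N/K\ge5$. As $a\le Kd$, we get $\epsilon\le Td/5$. Also $Td\ge40$ by (a). Now (b2′) and (A.3) give
$$\zeta-\mu_+>\frac{Td/20-1}{r}\ge\frac{Td}{40r}=\gamma .\qquad∎$$

*A.5. Proof of Corollary 1.* The hypothesis implies $\gamma\le Td$. Apply Theorem 1 to the windows ending at $T,\dots,\tau-1$, where it gives the count $K$. Apply it also to the window ending at $\tau+T/2-1$, where $t=T/2$ and it gives the count 1. A union bound over these at most $\tau$ windows completes the proof. ∎

## Appendix B: Verification of the Examples

Throughout, $T$ is large. In Examples 1–3,
$$Td=12T,\quad T\mu=6T,\quad\mu_-=2T,\quad\mu_+=4T,\quad\epsilon\le T/2,$$
$$\psi_-(r)=r+9T/r,\qquad\psi_+(r)=r+15T/r .$$

*B.1. Example 1.* Here $\psi_+(r)=7/2+30T/7$ lies in $(4T,11T/2]$, and $\psi_-(r)>T/2$. So (b2) and (c) hold. The threshold $\zeta=(24T+5\epsilon)/7+45/14$ lies in $[3T,3.8T]$. Theorem 1 with $\gamma=T/5$ gives the count 2 in both cases.

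*B.2. Example 2.* Since $r\ge3T/2-11$, we have $\psi_+(r)\le r+11=\mu_--\epsilon$ and $\psi_-(r)>r>\epsilon$. So (b1) and (c) hold. Also $\zeta=2T+O(1)$. In case (i), Theorem 1 with $\gamma=T$ gives the count 2 with probability tending to 1.

In case (ii), let $\mathbf u$ be a unit vector spanning the range of $\boldsymbol\Pi$. Its entries are $\pm N^{-1/2}$, and $\mathbf P\mathbf u=2T\mathbf u$. Lemma 2 gives $\|\mathbf Y\|=O_P(\sqrt T)$. Write $\mathbf H_r/r$ in blocks with respect to $\mathbf u$ and $\mathbf u^\perp$. Up to errors $O_P(\sqrt T)$, the block on $\mathbf u^\perp$ has the eigenvalues $-10T$ and $-2T$ once each, and all its other eigenvalues equal $2T$. With probability tending to 1 it therefore has exactly two negative eigenvalues and an inverse of norm at most $1/T$.

The off-diagonal block has norm at most $\|\mathbf Y\|$, so the scalar Schur complement is $\mathbf u^\top\mathbf Y\mathbf u+O_P(1)$. By Sylvester's law of inertia, the count is 2 exactly when this scalar is nonnegative. Finally,
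$$\mathbf u^\top\mathbf Y\mathbf u=\frac2N\sum_f\Bigl(\frac1r\pm1\Bigr)w_f,$$
with deterministic signs. This is a sum of independent, centered, uniformly bounded variables, and its variance is of order $T$. By the central limit theorem, the Schur complement is nonnegative with probability tending to $1/2$.

*B.3. Example 3.* Here $\psi_+(r)=12+5T/4\le3T/2$ and $\psi_-(r)>3T/4$, so (b1) and (c) hold. The threshold of Remark 2 satisfies $\zeta+\sigma\ge143T/12+T$. It exceeds the largest eigenvalue $12T$ of $\mathbf P$ by more than $T/2$. Theorem 1 with $\gamma=T/2$ gives the count 0 in both cases.

*B.4. Example 4.* Here $d=\mu=1$, $\epsilon=T/3$, $\psi_-(r)=2+3T/8$ and $\psi_+(r)=2+5T/8$. Conditions (b2′) and (c) follow from $1/3<11/30<3/8$ and $5/8<2/3$. The threshold $\zeta=2T/3+3/2$ lies between $\mu_-=3T/10$ and $\mu_+=7T/10$. Theorem 1 with $\gamma=T/40$ gives the count 3 in both cases.
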